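# Tight Lower Bounds on Bayesian Regret in Offline Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much any algorithm can gain over the greedy action in offline bandits when the objective is the high-confidence Bayesian regret. In multi-armed and combinatorial bandits with independent Gaussian posteriors, every randomized policy incurs at least half the regret of the greedy action, at the same confidence level $1-\delta$. The factor is tight, and it holds on all instances exactly when $\delta\le 0.306\ldots$. For symmetric log-concave posteriors the exact threshold is $0.273\ldots$. With arbitrary features, the largest gain from randomization lies between $d$ and $d+1$ in dimension $d$. Our bound also gives a sharp, dimension-free approximation ratio for lower confidence bounds (LCB). In contrast, minimizing the known regret upper bounds can incur regret of order $\sqrt{\log k}$ on a $k$-armed bandit on which the greedy action and LCB incur none.

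## 1 Introduction

An agent in an offline bandit must commit to a policy using only logged data. In the Bayesian version of the problem, the data are summarized by a posterior, and the regret of a policy is a random variable. Its mean is minimized by `Greedy`, which plays the action with the largest posterior mean (see, e.g., Aouali et al., 2024). An agent that needs a reliable guarantee will instead minimize its $(1-\delta)$-quantile $\mathfrak R_\delta$, the *high-confidence Bayesian regret* (Hong et al., 2023).

Petrik et al. (2023) observed that mixing several actions can lower this quantile. Their algorithm, `BRMOB`, computes a randomized policy by minimizing upper bounds on it. They also argue that lower confidence bounds (LCB) are the wrong tool for this objective. Their analysis leaves open how much there is to gain. Its lower bounds concern a deterministic policy facing identically distributed arms, so they do not compare any algorithm with the best policy.

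In this paper, we prove a lower bound that applies to all policies. Suppose that the features are binary and that the posterior coordinates are independent, symmetric, and log-concave. This covers every multi-armed bandit with independent Gaussian posteriors, whatever the means and variances. For $\delta\le 0.273$, we show that every policy $\pi$ satisfies
$$
\mathfrak R_\delta(\pi)\;\ge\;\tfrac12\,\mathfrak R_\delta(\texttt{Greedy})+(\text{mean reward that }\pi\text{ gives up}).
$$
Thus no refinement of `BRMOB`, and no other algorithm, can do more than halve the regret of `Greedy`. A three-armed example shows that the factor two cannot be reduced, even when `Greedy` is replaced by the best single action. We also find the exact range of $\delta$ in which the inequality holds, and we show that it fails without symmetry, log-concavity, or the restriction on the features.

We then use the bound to compare LCB and `BRMOB` with the optimum. LCB has a finite approximation ratio precisely when its penalty is smaller than the normal quantile $z_{1-\delta}$. Our bound on the ratio depends on neither the number of actions nor the dimension, and it is attained as $\delta\to0$. `BRMOB` has no finite ratio. The example that shows this also contradicts the lower bound that Petrik et al. (2023) use to argue that their upper bounds are tight.

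The closest earlier results concern *worst-case* regret in robust optimization. Kasperski and Zieliński (2006) proved that the midpoint solution is a 2-approximation under interval uncertainty, and Conde (2012) extended this to symmetric uncertainty sets. Mastin et al. (2015) showed that the interval guarantee also holds against randomized solutions. We borrow from this literature the idea of reflecting a scenario through the center. For quantiles, however, reflection alone doubles the failure probability, and the $(1-2\delta)$-quantile of the regret gives no control over its $(1-\delta)$-quantile. Our main technical contribution is an inequality that removes this loss, using Efron's (1965) monotonicity theorem. In the frequentist setting, Xiao et al. (2021) show that greedy and pessimistic rules are minimax optimal up to a logarithmic factor. Our comparison holds on each instance separately.

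Sections 2 and 3 fix the notation, the problem, and the algorithms. Section 4 states the lower bound and the examples that delimit it. Section 5 applies it to LCB and examines `BRMOB`. All proofs are in the appendix.

## 2 Preliminaries

Random variables carry a tilde, $\Delta_k$ is the probability simplex, and $x_+=\max\{x,0\}$. We write $F$ and $f$ for the standard normal distribution function and density, and $z_\alpha=F^{-1}(\alpha)$. We abbreviate $z=z_{1-\delta}$. The *value-at-risk* of a cost $\tilde x$ is
$$
\operatorname{VaR}_\alpha[\tilde x]=\min\{t\in\mathbb R\mid \mathbb P[\tilde x\le t]\ge\alpha\},\qquad \alpha\in(0,1).
$$
A non-negative function is *log-concave* if its logarithm, with values in $[-\infty,\infty)$, is concave.

## 3 Bayesian Offline Bandits

We use the model of Petrik et al. (2023). The data enter only through the posterior, which we take as given.

### 3.1 Problem Definition

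There is a set $\mathcal A$ of $k$ actions with features $\phi_a\in\mathbb R^d$. The parameter $\tilde\theta$ follows the posterior and has mean $\mu$. Action $a$ has reward $\tilde r_a=\phi_a^{\mathsf T}\tilde\theta$, and a policy $\pi\in\Delta_k$ has reward $\tilde r_\pi=\sum_a\pi_a\tilde r_a$. We identify an action with the policy that always plays it. Define
$$
\tilde g_\pi=\max_{b\in\mathcal A}\tilde r_b-\tilde r_\pi,\qquad
\mathfrak R_\delta(\pi)=\operatorname{VaR}_{1-\delta}[\tilde g_\pi],\qquad
\mathfrak R^\star_\delta=\inf_{\pi\in\Delta_k}\mathfrak R_\delta(\pi).
$$
The tolerance $\delta$ lies in $(0,\frac12)$ throughout, although the definitions make sense at any level in $(0,1)$.

Let $\mu_a^\pi$ and $\sigma_a^\pi$ be the mean and standard deviation of $\tilde r_a-\tilde r_\pi$. Since $\tilde g_\pi\ge\tilde r_a-\tilde r_\pi$, every Gaussian posterior satisfies
$$
\mathfrak R_\delta(\pi)\ge\mu_a^\pi+z\,\sigma_a^\pi,\qquad\forall a\in\mathcal A. \tag{1}
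$$

### 3.2 Baseline Algorithms

**Greedy and LCB.** `Greedy` returns an action $a_{\mathrm G}$ that maximizes $\phi_a^{\mathsf T}\mu$. For a posterior $\mathcal N(\mu,\Sigma)$, LCB with penalty $\beta\ge0$ returns
$$
a_{\mathrm{LCB}}\in\arg\max_{a\in\mathcal A}\ \phi_a^{\mathsf T}\mu-\beta\,\|\Sigma^{1/2}\phi_a\|_2 .
$$

**BRMOB.** This algorithm minimizes
$$
U(\pi,\nu)=\max_{a\in\mathcal A}\ \mu_a^\pi+\nu_a\sigma_a^\pi
$$
over $\pi$ for coefficient vectors $\nu^0,\dots,\nu^m$, and returns the policy with the smallest value. The coefficients are
$$
\nu_a^0=\min\Big\{\sqrt{\chi_d^2(1-\delta)},\,z_{1-\delta/k}\Big\},\qquad \nu_a^i=z_{1-\delta\xi_a^i}\quad(i\ge1), \tag{2}
$$
where $\chi^2_d(1-\delta)$ is a chi-squared quantile. The weights $\xi^i$ come from the algorithm's tightening steps. We use only that they are non-negative and sum to at most one.

## 4 Lower Bounds for Randomized Policies

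This section states the lower bound, shows that it is tight, and examines its hypotheses. The proofs are in Appendix B.

### 4.1 Bayesian Regret Bounds

**Assumption 4.1.** The features lie in $\{0,1\}^d$. The coordinates of $\tilde\theta$ are independent, and each has a log-concave density that is symmetric about its mean.

The features may describe single arms, paths, matchings, or the deterministic policies of a tabular contextual bandit with a known context distribution. The coordinates may be Gaussian, Laplace, logistic, or uniform, with arbitrary locations and scales. The first two experimental domains of Petrik et al. (2023) satisfy the assumption.

Define
$$
\tau_{\mathrm L}(\delta)=\delta+\frac{\delta}{\log\frac1{2\delta}},\qquad \tau_{\mathrm N}(\delta)=\frac{f(z)}{z}.
$$
Both functions increase from $0$ to $\infty$ on $(0,\frac12)$. Let $\delta_{\mathrm L}=0.273\ldots$ and $\delta_{\mathrm N}=0.306\ldots$ be the respective solutions of $\tau(\delta)=1-\delta$.

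**Theorem 4.2.** *Under Assumption 4.1, every policy $\pi\in\Delta_k$ satisfies*
$$
\mathfrak R_\delta(\pi)\;\ge\;\max_{a\in\mathcal A}\Big\{\mu_a^\pi+\frac{\mathfrak R_\delta(a)}{C}\Big\},
\qquad C=\max\Big\{2,\;1+\frac{\tau}{1-\delta}\Big\}, \tag{3}
$$
*with $\tau=\tau_{\mathrm L}(\delta)$. If the posterior is Gaussian, one may take $\tau=\tau_{\mathrm N}(\delta)$.*

Since $\mu_{a_{\mathrm G}}^\pi\ge0$ for every $\pi$, the theorem determines the optimal regret of each instance up to a factor of two.

**Corollary 4.3.** *Under Assumption 4.1, suppose that $\delta\le\delta_{\mathrm L}$, or that the posterior is Gaussian and $\delta\le\delta_{\mathrm N}$. Then*
$$
\tfrac12\,\mathfrak R_\delta(a_{\mathrm G})\;\le\;\mathfrak R_\delta^\star\;\le\;\mathfrak R_\delta(a_{\mathrm G}).
$$

In a combinatorial bandit, a single linear optimization therefore gives a 2-approximation to the best mixture of exponentially many actions.

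To see the idea of the proof, put $c=\mathfrak R_\delta(\pi)-\mu_a^\pi$ and let $\tilde s$ be the centered version of $\tilde r_\pi-\tilde r_a$. The policy meets its regret guarantee on the event $\{\tilde g_a\le c+\tilde s\}$. We want $\{\tilde g_a\le2c\}$ to be at least as likely. The change of threshold loses probability only where $\tilde s>c$. Reflection recovers part of this loss from the region $\tilde s<-c$, where $\pi$ always fails. Log-concavity shows that the gain on $|\tilde s|<c$ pays for the rest.

### 4.2 Tightness

Neither the factor nor the thresholds in Corollary 4.3 can be improved.

**Theorem 4.4.**

1. *For every $\delta\in(0,\frac12)$ and $\epsilon>0$, there is a three-armed bandit with independent Gaussian posteriors in which $\min_a\mathfrak R_\delta(a)>(2-\epsilon)\,\mathfrak R_\delta^\star$.*
2. *For every $\delta\in(\delta_{\mathrm L},\frac12)$, there is an instance satisfying Assumption 4.1 in which $\mathfrak R_\delta(a_{\mathrm G})>2\,\mathfrak R_\delta^\star$. If $\delta>\delta_{\mathrm N}$, there is a Gaussian one.*

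In the range of Corollary 4.3, the largest gain from randomization is therefore exactly two. No rule that returns a single action has a better approximation ratio than `Greedy`.

### 4.3 Other Posteriors and Features

Without log-concavity, the factor two survives only at a lower confidence level. The next result gives that level exactly. Its first case is the direct analogue of the reflection argument for worst-case regret.

**Proposition 4.5.** *The inequality $\mathfrak R_\delta(\pi)\ge\mu_a^\pi+\frac12\mathfrak R_{\delta'}(a)$ holds for all $\pi$ and $a$ in each of the following cases:*

1. *The law of $\tilde\theta-\mu$ is invariant under negation, and $\delta'=2\delta$.*
2. *In addition, the features are binary and the coordinates are independent, and $\delta'=1-\sqrt{1-2\delta}$.*

*In each case and for each $\delta''<\delta'$, there is an instance with equal mean rewards in which $\mathfrak R_\delta^\star=0$ and $\mathfrak R_{\delta''}(a)\ge1$ for some $a$.*

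Because $1-\sqrt{1-2\delta}>\delta$, no constant $C$ makes (3) true without log-concavity. Binary features and symmetry matter as well.

**Theorem 4.6.** *Fix $\delta\in(0,\frac12)$.*

1. *Every instance satisfies $\min_a\mathfrak R_\delta(a)\le(d+1)\,\mathfrak R_\delta^\star$. For every $d\ge2$ and $\epsilon\in(0,1)$, some Gaussian instance with real features satisfies $\min_a\mathfrak R_\delta(a)>(d-\epsilon)\,\mathfrak R_\delta^\star$.*
2. *The ratio $\min_a\mathfrak R_\delta(a)/\mathfrak R_\delta^\star$ is unbounded over multi-armed bandits with independent log-concave posteriors that need not be symmetric.*

The Gaussian example uses features of very different sizes. This is unavoidable, because a large gain is possible only when the regret of `Greedy` is already exponentially small relative to the posterior's spread.

**Proposition 4.7.** *For any Gaussian posterior, any features, $\delta\le\frac13$, and $y\ge1$,*
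$$
\mathfrak R_\delta(a_{\mathrm G})\le(1+y)\,\mathfrak R_\delta^\star+\frac{D}{z}\,e^{-(y^2-1)z^2/2},\qquad D=\max_{b\in\mathcal A}\sigma_b^{a_{\mathrm G}}.
$$

## 5 Regret Analysis

We now measure LCB and `BRMOB` against the optimal policy. The proofs are in Appendix C.

### 5.1 Approximation Ratio of LCB

**Theorem 5.1.** *Suppose that the posterior is Gaussian, Assumption 4.1 holds, and $\delta\le\delta_{\mathrm N}$. If $\beta=\gamma z$ with $0\le\gamma<1$, then*
$$
\mathfrak R_\delta(a_{\mathrm{LCB}})\le2\Gamma\cdot\mathfrak R_\delta^\star,\qquad
\Gamma=\frac{1+\gamma\sqrt{2-\gamma^2}}{1-\gamma^2}.
$$
*Any constant smaller than $2\Gamma$ fails on some instance for every sufficiently small $\delta$. If $\beta\ge z$, no finite constant is valid for any $\delta$.*

The LCB index is a valid $(1-\delta)$ lower bound on an uncertain reward exactly when $\beta\ge z$. For such penalties, the theorem supports the criticism of Petrik et al. (2023). For smaller penalties, the cost of pessimism does not grow with $k$ or $d$. For example, $\beta=z/2$ is within a factor $4.44$ of the optimum.

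### 5.2 Limitation of BRMOB

`BRMOB` has no comparable guarantee, even for independent arms.

**Example 1.** Let $\kappa=\sqrt{2\log k}$. Consider $k$ independent arms, with $d=k$, whose rewards are $\tilde r_1\sim\mathcal N(\kappa/2,1)$ and $\tilde r_a\sim\mathcal N(0,\frac1{16})$ for $a\ge2$.

The first arm is almost certainly the best. A union bound, however, counts the risk that $\tilde r_1$ is low once for each of the other $k-1$ arms. It therefore makes hedging with those arms look worthwhile.

**Theorem 5.2.** *Fix $\delta\in(0,\frac12)$ and let $k$ be sufficiently large in Example 1. Then `Greedy`, and LCB with any $\beta<2\kappa/3$, have regret zero. For any number of tightening steps, the policy $\hat\pi$ returned by `BRMOB` satisfies*
$$
\mathfrak R_\delta(\hat\pi)\ge\tfrac1{12}\sqrt{2\log k}.
$$
*The same bound holds if $U$ is minimized jointly over the policy and the weights $\xi$ in (2).*

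This regret has the same order as the worst-case guarantee of `BRMOB` for unit variances. The admissible penalties include $\beta=z$, so `BRMOB` does not dominate LCB.

Example 1 also meets the hypotheses of Theorem 4.4 of Petrik et al. (2023). That theorem would give the first arm a regret of at least $(\sqrt{17}/4-1/2-o(1))\kappa$, whereas its regret is zero. Its proof treats the differences $\tilde r_a-\tilde r_1$ as independent, which requires $\tilde r_1$ to be constant. Their upper bounds are not affected.

## 6 Conclusion

For binary features and independent symmetric log-concave posteriors, the best possible improvement over `Greedy` is a factor of two, up to an exactly determined tolerance. In the Gaussian case, moderate pessimism costs only a constant factor, while minimizing the known upper bounds can cost an unbounded one.

Three constants remain undetermined: the best $C$ in (3) above the thresholds, the ratio of LCB at a fixed $\delta$ when $0<\gamma<1$, and the position of the ratio in Theorem 4.6 within $[d,d+1]$.

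## References

Aouali, I., Brunel, V.-E., Rohde, D., and Korba, A. Bayesian off-policy evaluation and learning for large action spaces. arXiv:2402.14664, 2024.

Borell, C. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

Conde, E. On a constant factor approximation for minmax regret problems using a symmetry point scenario. *European Journal of Operational Research*, 219:452–457, 2012.

Efron, B. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36:272–279, 1965.

Esary, J. D., Proschan, F., and Walkup, D. W. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38:1466–1474, 1967.

Hong, J., Kveton, B., Katariya, S., Zaheer, M., and Ghavamzadeh, M. Multi-task off-policy learning from bandit feedback. In *ICML*, 2023.

Kasperski, A. and Zieliński, P. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97:177–180, 2006.

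Mastin, A., Jaillet, P., and Chin, S. Randomized minmax regret for combinatorial optimization under uncertainty. In *ISAAC*, 2015. arXiv:1401.7043.

Petrik, M., Tennenholtz, G., and Ghavamzadeh, M. Bayesian regret minimization in offline bandits. arXiv:2306.01237, 2023.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Saumard, A. and Wellner, J. A. Efron's monotonicity property for measures on $\mathbb R^2$. arXiv:1707.04472, 2017.

Xiao, C., Wu, Y., Lattimore, T., Dai, B., Mei, J., Li, L., Szepesvári, C., and Schuurmans, D. On the optimality of batch policy optimization algorithms. In *ICML*, 2021.

## A Technical Background and Lemmas

We use four classical results.

**Lemma A.1** (Prékopa, 1973). *Let $\tilde x$ have a log-concave density on an affine subspace. Every non-constant linear functional of $\tilde x$ has a log-concave density. For convex $G$, the function $t\mapsto\mathbb P[G(\tilde x)\le t]$ is log-concave.*

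**Lemma A.2** (Efron, 1965; see Saumard and Wellner, 2017, Theorem 3.3). *Let $\tilde x_1,\dots,\tilde x_n$ be independent with log-concave densities, and let $\Psi$ be bounded and non-decreasing in each coordinate. Then $\mathbb E[\Psi(\tilde x)\mid\sum_i\tilde x_i=s]$ is non-decreasing in $s$ outside a null set.*

**Lemma A.3** (Harris's inequality; see Esary et al., 1967). *Under a product probability measure on $\mathbb R^d$, a coordinatewise decreasing event $A$ and an increasing event $B$ satisfy $\mathbb P[A\cap B]\le\mathbb P[A]\,\mathbb P[B]$.*

**Lemma A.4** (Gaussian isoperimetry; Borell, 1975). *Let $\tilde g$ be a $D$-Lipschitz function of a standard Gaussian vector. If $\mathbb P[\tilde g\le t]\ge F(x)$, then $\mathbb P[\tilde g\le t+Dh]\ge F(x+h)$ for all $h\ge0$.*

Our examples are limits of finite instances, which we handle with the next two lemmas.

**Lemma A.5.** *Let $\tilde x_n\to\tilde x$ in probability in $[0,\infty]$. If $\mathbb P[\tilde x\le t]<1-\delta$, then $\operatorname{VaR}_{1-\delta}[\tilde x_n]>t$ for large $n$. If $\mathbb P[\tilde x<t]>1-\delta$, then $\operatorname{VaR}_{1-\delta}[\tilde x_n]\le t$ for large $n$.*

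*Proof.* Apply the portmanteau theorem to the closed set $[0,t]$ and the open set $[0,t)$. ∎

**Lemma A.6.** *Let $c>0$, and let $\tilde v_1,\dots,\tilde v_N$ be independent with law $\mathcal N\big(-\frac1N,\frac{c^2}{2\log N}\big)$. As $N\to\infty$, we have $\tilde v_1\to0$ and $\max_j\tilde v_j\to c$ in probability.*

*Proof.* The means and variances vanish. The maximum of $N$ independent standard normals, divided by $\sqrt{2\log N}$, tends to one in probability. ∎

## B Proofs of Section 4

For a policy $\pi$ and an action $a$, we write
$$
c=\mathfrak R_\delta(\pi)-\mu_a^\pi,\qquad
\tilde s=\tilde r_\pi-\tilde r_a+\mu_a^\pi,\qquad
K=\{\tilde g_a\le c+\tilde s\}.
$$
The variable $\tilde s$ is a linear function of $\tilde\theta-\mu$. Since $\tilde g_\pi=\tilde g_a-\tilde s+\mu_a^\pi$ and $\tilde g_a\ge0$,
$$
\mathbb P[K]\ge1-\delta,\qquad K\subseteq\{\tilde s\ge-c\}. \tag{4}
$$

### B.1 Proof of Theorem 4.2

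The following lemma replaces a random threshold by a constant one without losing probability.

**Lemma B.1.** *Let $\tilde g\ge0$, and let $\tilde s$ have an even density $p$. Suppose that, for $s$ in a symmetric set of full probability,*
$$
H(t,s)=\mathbb P[\tilde g\le t\mid\tilde s=s]
$$
*is log-concave in $t$ and non-increasing in $s$. Let $0\le c\le c'$ and $K=\{\tilde g\le c+\tilde s\}$. If $\mathbb E[(c'-\tilde s)\mathbf 1_K]\ge0$, then*
$$
\mathbb P[\tilde g\le c+c']\ge\mathbb P[K].
$$

*Proof.* We may assume that $\mathbb P[K]>0$. All values of $\tilde s$ below are taken from the set in the statement. Put
$$
\psi(s)=H(c+s,s),\qquad\bar\psi(s)=H(c+c',s).
$$
Then $\psi(s)=0$ for $s<-c$, and $\psi(s)\le\bar\psi(s)$ for $s<c'$.

The set $J=\{s\in(-c,c')\mid\psi(s)>0\}$ is not empty. Otherwise $\tilde s>c'$ almost surely on $K$, contrary to the hypothesis. Hence
$$
\lambda=\inf_{s\in J}\ \frac{1}{c'-s}\log\frac{\bar\psi(s)}{\psi(s)}
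$$
is finite and non-negative. By its definition,
$$
\bar\psi(s)\ge e^{\lambda(c'-s)}\psi(s),\qquad -c<s<c'. \tag{5}
$$

Now take $u>c'$ and $s\in J$. We have
$$
\psi(u)\overset{\text{(a)}}{\le}H(c+u,s)
\overset{\text{(b)}}{\le}\bar\psi(s)\left(\frac{\bar\psi(s)}{\psi(s)}\right)^{\frac{u-c'}{c'-s}}
\overset{\text{(c)}}{\le}\bar\psi(-u)\left(\frac{\bar\psi(s)}{\psi(s)}\right)^{\frac{u-c'}{c'-s}}.
$$
Steps (a) and (c) use monotonicity in the second argument, since $-u<s<u$. Step (b) uses log-concavity of $H(\cdot,s)$ at the points $c+s<c+c'<c+u$. Taking the infimum over $s\in J$ gives
$$
\bar\psi(-u)\ge e^{\lambda(c'-u)}\psi(u),\qquad u>c'. \tag{6}
$$

The intervals $(-c,c')$ and $(-\infty,-c')$ are disjoint, and $p$ is even. Using (5), (6), and $e^x\ge1+x$, we obtain
$$
\begin{aligned}
\mathbb P[\tilde g\le c+c']
&\ge\int_{-c}^{c'}\bar\psi(s)p(s)\,ds+\int_{c'}^{\infty}\bar\psi(-u)p(u)\,du\\
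&\ge\int_{-c}^\infty e^{\lambda(c'-s)}\psi(s)p(s)\,ds\\
&\ge\mathbb P[K]+\lambda\,\mathbb E[(c'-\tilde s)\mathbf 1_K]\;\ge\;\mathbb P[K].\qquad∎
\end{aligned}
$$

The second lemma controls the expectation in Lemma B.1.

**Lemma B.2.** *Let $\tilde s$ have an even log-concave density, let $q=\operatorname{VaR}_{1-\delta}[\tilde s]$, and let $\mathbb P[K]\ge1-\delta$. Then $\mathbb E[\tilde s\,\mathbf 1_K]\le\tau q$, where $\tau=\tau_{\mathrm L}(\delta)$ in general and $\tau=\tau_{\mathrm N}(\delta)$ for Gaussian $\tilde s$. For $K=\{\tilde s\ge-q\}$, equality holds for the Laplace and Gaussian laws, respectively.*

*Proof.* We have $q>0$ and $\mathbb P[\tilde s>q]=\delta$. By symmetry,
$$
\mathbb E[\tilde s\,\mathbf 1_K]=\mathbb E[-\tilde s\,\mathbf 1_{K^{\mathrm c}}]\le q\delta+\mathbb E[(\tilde s-q)_+],
$$
with equality for $K=\{\tilde s\ge-q\}$. In the Gaussian case, the right-hand side equals $qf(z)/z$.

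In general, $x\mapsto\mathbb P[\tilde s\ge x]$ is log-concave by Lemma A.1. It equals $\frac12$ at $0$ and $\delta$ at $q$, so
$$
\mathbb P[\tilde s\ge q+x]\le\delta\,(2\delta)^{x/q},\qquad x\ge0,
$$
with equality for the Laplace law. Integrating gives $\mathbb E[(\tilde s-q)_+]\le q\delta/\log\frac1{2\delta}$. ∎

*Proof of Theorem 4.2.* Fix $\pi$ and $a$. The variables $\tilde\zeta_i=(1-2\phi_{a,i})(\tilde\theta_i-\mu_i)$ are independent and have even log-concave densities. Because the features are binary,
$$
\tilde g_a=\max_{b\in\mathcal A}\Big\{\mu_b^a+\sum_i|\phi_{b,i}-\phi_{a,i}|\,\tilde\zeta_i\Big\},\qquad
\tilde s=\sum_iw_i\tilde\zeta_i,
$$
where $w_i=\sum_b\pi_b|\phi_{b,i}-\phi_{a,i}|\ge0$. In particular, $\tilde g_a$ is a convex and coordinatewise non-decreasing function of $\tilde\zeta$. If $w=0$, then (4) gives $0\le\mathfrak R_\delta(a)\le c$, and we are done.

Suppose that $w\ne0$. We check the hypotheses of Lemma B.1 for $\tilde g=\tilde g_a$ and $c'=(C-1)c$.

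By Lemma A.1, $\tilde s$ has an even log-concave density. Given $\tilde s=s$, the density of $\tilde\zeta$ is proportional to the restriction of a log-concave function to a hyperplane. Lemma A.1 therefore shows that $H(\cdot,s)$ is log-concave.

For fixed $t$, average the indicator of $\{\tilde g_a>t\}$ over the coordinates with $w_i=0$. The result is a non-decreasing function of the variables $w_i\tilde\zeta_i$ with $w_i>0$. By Lemma A.2, $H(t,\cdot)$ is non-increasing outside a null set. Discard these null sets, and their reflections, for all rational $t$. Right-continuity then extends the monotonicity to every $t$.

Finally, (4) and symmetry give $\mathbb P[\tilde s\le c]\ge1-\delta$, so $c\ge q=\operatorname{VaR}_{1-\delta}[\tilde s]>0$. The definition of $C$ gives $c'\ge c$ and, with Lemma B.2,
$$
c'\,\mathbb P[K]\ge(C-1)(1-\delta)\,c\ge\tau q\ge\mathbb E[\tilde s\,\mathbf 1_K].
$$
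Lemma B.1 now yields $\mathbb P[\tilde g_a\le Cc]\ge1-\delta$. Thus $\mathfrak R_\delta(a)\le Cc$, which is (3). ∎

### B.2 Proof of Theorem 4.4

In the examples, all basic random variables are independent, and $\tilde w$ is standard normal.

*Part 1.* Let $0<\eta<\delta/4$ and define $h$ by $F(h)=(1-\delta)/(1-3\eta)$. Take
$$
\tilde r_1,\tilde r_2\sim\mathcal N(0,\tfrac12),\qquad\tilde r_3=L(\tilde w-h),
$$
and let $L\to\infty$. The regret of a policy supported on the first two arms tends to infinity on $\{\tilde w>h\}$. On $\{\tilde w<h\}$, it tends to its regret in the two-armed problem.

The equal mixture has two-armed regret $|\tilde r_1-\tilde r_2|/2$. Its limiting regret is below $z_{1-\eta}/2$ with probability $F(h)(1-2\eta)>1-\delta$.

The limiting regret of arm 1 or arm 2 is at most $z_{1-4\eta}$ with probability $F(h)(1-4\eta)<1-\delta$. The limiting regret of arm 3 is infinite with probability $F(h)>\delta$. By Lemma A.5, for large $L$,
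$$
\mathfrak R_\delta^\star\le z_{1-\eta}/2,\qquad\min_a\mathfrak R_\delta(a)>z_{1-4\eta}.
$$
The claim follows because $z_{1-4\eta}/z_{1-\eta}\to1$ as $\eta\to0$.

*Part 2.* Let $\tilde u$ be standard Laplace for the first claim and standard normal for the second. In either case the corresponding $\tau$ exceeds $1-\delta$. Let $q=\operatorname{VaR}_{1-\delta}[\tilde u]$ and
$$
M(c)=\mathbb E\big[(\tilde u-c)\mathbf 1\{\tilde u\ge-c\}\big].
$$
The equality case of Lemma B.2 gives $M(q)=(\tau-1+\delta)q>0$. By continuity, we can fix $c>q$ with $M(c)>0$. Define $h_0>0$ by $\mathbb P[\tilde u\le c]\,F(h_0)=1-\delta$, and put
$$
\tilde g=\max\{0,\ c+\tilde u,\ 2c+L(\tilde w-h)\}.
$$
Then $\mathbb P[\tilde g\le2c]=\mathbb P[\tilde u\le c]\,F(h)$. At $h=h_0$, Taylor's theorem gives
$$
\mathbb P[\tilde g\le c+\tilde u]
=\mathbb E\Big[F\Big(h_0+\frac{\tilde u-c}{L}\Big)\mathbf 1\{\tilde u\ge-c\}\Big]
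=1-\delta+\frac{f(h_0)M(c)}{L}+O(L^{-2}).
$$
Fix $L$ so large that this probability exceeds $1-\delta$ and $Lh_0>2c$. Take $h$ slightly below $h_0$, so that both properties persist. For some $\epsilon>0$ we now have
$$
\mathbb P[\tilde g\le2c+2\epsilon]<1-\delta<\mathbb P[\tilde g-\tilde u<c+\epsilon]. \tag{7}
$$

With $\tilde v_j$ as in Lemma A.6, consider actions with rewards
$$
0,\qquad 2c+L(\tilde w-h),\qquad\tilde u+\tilde v_j\quad(j=1,\dots,N).
$$
Each reward is the sum of a subset of the independent coordinates $2c+L(\tilde w-h)$, $\tilde u$, and $\tilde v_1,\dots,\tilde v_N$. Hence Assumption 4.1 holds.

The first action is the unique greedy one, since all other means are negative. As $N\to\infty$, its regret tends to $\tilde g$, while the regret of the action $\tilde u+\tilde v_1$ tends to $\tilde g-\tilde u$. Lemma A.5 and (7) give $\mathfrak R_\delta(a_{\mathrm G})>2c+2\epsilon\ge2\mathfrak R_\delta^\star$ for large $N$. ∎

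### B.3 Proof of Proposition 4.5

Regard $K$ and $A=\{\tilde g_a\le2c\}$ as sets of values of $\tilde\theta-\mu$. By (4) and linearity, $|\tilde s|\le c$ on $K\cap(-K)$. Hence $K\cap(-K)\subseteq A\cap(-A)$, and symmetry gives
$$
1-2\delta\le\mathbb P[A\cap(-A)].
$$
The right-hand side is at most $\mathbb P[A]$, which proves case 1. In case 2, $A$ is decreasing and $-A$ is increasing in the coordinates $\tilde\zeta$ of Section B.1. Lemma A.3 gives $1-2\delta\le\mathbb P[A]^2$, as required.

For sharpness in case 1, take $d=1$ and features $0,1,-1$. Let $\tilde\theta$ equal each of $\pm1$ with probability $\delta$, and $0$ otherwise. The action with feature $1$ has zero regret with probability $1-\delta$. The action with feature $0$ has regret one with probability $2\delta$.

For case 2, let $\tilde\theta_i$, $i=1,\dots,d$, equal each of $\pm3^i$ with probability $p$, and $0$ otherwise, where $(1-2p)^d=1-2\delta$. The rewards are the prefix sums $\sum_{i\le j}\tilde\theta_i$ for $j=0,\dots,d$. Any sum of distinct coordinates has the sign of its last non-zero term.

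The full prefix is therefore optimal unless the last non-zero coordinate is negative, which has probability $\delta$. So $\mathfrak R_\delta^\star=0$. The empty prefix has regret at least one whenever some coordinate is positive. This has probability $1-(1-p)^d$, which tends to $1-\sqrt{1-2\delta}$ as $d\to\infty$. ∎

### B.4 Proof of Theorem 4.6

*Part 1.* The upper bound is a routine use of Carathéodory's theorem. Every policy has the same mean feature vector as some policy $\pi$ supported on at most $d+1$ actions. If $a$ has the largest weight in $\pi$, then $\tilde g_\pi=\sum_b\pi_b\tilde g_b\ge\tilde g_a/(d+1)$.

For the lower bound, let $e_1,\dots,e_d$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{d-1}$. Let $\tilde x$ be standard Gaussian, and put $\tilde y_i=e_i^{\mathsf T}\tilde x$ and $\tilde m=\max_i\tilde y_i$. Choose $t_0>0$ with $\mathbb P[\tilde m\le t_0]=1-\delta$.

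The vector $\tilde y$ has a positive density on the hyperplane $\sum_iy_i=0$. The point
$$
\Big(1-\frac{\epsilon}{2d}\Big)\,t_0\cdot(1-d,1,\dots,1)
$$
lies in this hyperplane and satisfies $\max_iy_i<t_0$ and $\max_iy_i-y_1>(d-\epsilon)t_0$. These strict inequalities therefore hold together with positive probability. Hence, for $t$ slightly above $t_0$,
$$
\mathbb P[\tilde m\le t,\ \tilde m-\tilde y_1\le(d-\epsilon)t]<1-\delta<\mathbb P[\tilde m<t]. \tag{8}
$$

Take $\tilde\theta=(\tilde x,\tilde\theta_d)$ with $\tilde\theta_d\sim\mathcal N(1,1/L)$, and the $2d$ features $(e_i,0)$ and $(Le_i,-Lt)$. Let $L\to\infty$. On $\{\tilde m>t\}$, every policy supported on the first $d$ actions has infinite limiting regret. On $\{\tilde m<t\}$, the limiting regret is $\tilde m$ for their uniform mixture, $\tilde m-\tilde y_i$ for the $i$-th of them, and infinite for each of the last $d$ actions.

By (8), symmetry in $i$, and Lemma A.5, we get $\mathfrak R_\delta^\star\le t$ and $\min_a\mathfrak R_\delta(a)>(d-\epsilon)t$ for large $L$.

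*Part 2.* Let $0<\eta<\delta$ and $F(h)=(1-\delta)/(1-\eta)$. Take $L$ arms with rewards $-\tilde x_j$, where the $\tilde x_j$ are standard exponential, and one arm with reward $L(\tilde w-h)$. Let $L\to\infty$.

On $\{\tilde w<h\}$, the limiting regret is $1$ for the uniform mixture of the exponential arms, $\tilde x_1$ for the first of them, and infinite for the last arm. On $\{\tilde w>h\}$, the first two limits are infinite. We have $F(h)>1-\delta>F(h)(1-2\eta)$, and the exponential arms are exchangeable. Lemma A.5 therefore gives $\mathfrak R_\delta^\star\le2$ and $\min_a\mathfrak R_\delta(a)>\log\frac1{2\eta}$ for large $L$. Now let $\eta\to0$. ∎

### B.5 Proof of Proposition 4.7

Fix $\pi$ and take $a=a_{\mathrm G}$. By (1), $z\sigma_a^\pi\le c\le\mathfrak R_\delta(\pi)$, and so $\mathbb P[\tilde s>yc]\le1-F(yz)$. With (4), this gives
$$
\mathbb P[\tilde g_a\le(1+y)\,\mathfrak R_\delta(\pi)]\ge F(yz)-\delta=:F(x).
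$$
Since $\delta\le1-2\delta\le F(x)\le1-\delta$, we have $|x|\le z$. Therefore
$$
z-x\le\frac{1-F(yz)}{f(z)}\le\frac{f(yz)}{z\,f(z)}=\frac{e^{-(y^2-1)z^2/2}}{z}.
$$
The variable $\tilde g_a$ is a $D$-Lipschitz function of a standard Gaussian vector. Apply Lemma A.4 with $h=z-x$ and take the infimum over $\pi$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

*Upper bound.* Fix $\pi$, and write $a=a_{\mathrm{LCB}}$ and $t=\mathfrak R_\delta(\pi)$. For $b\in\mathcal A$, put
$$
\rho_b=t-\mu_b^\pi,\qquad y_b=z\,\Sigma^{1/2}\Big(\phi_b-\sum_{b'}\pi_{b'}\phi_{b'}\Big),
$$
and let $c=\rho_a$. Theorem 4.2 gives $\mathfrak R_\delta(a)\le2c$, so it suffices to prove that $c\le\Gamma t$. By (1) and the definitions,
$$
\|y_b\|_2\le\rho_b,\qquad\sum_b\pi_b\rho_b=t,\qquad\sum_b\pi_by_b=0.
$$
The choice of $a$ and the triangle inequality give
$$
c-\rho_b=(\phi_b-\phi_a)^{\mathsf T}\mu\le\beta\,\|\Sigma^{1/2}(\phi_b-\phi_a)\|_2=\gamma\,\|y_b-y_a\|_2. \tag{9}
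$$

We claim that
$$
(1-\gamma^2)(c-\rho_b)_+^2\le2\gamma^2\big(c\rho_b-y_b^{\mathsf T}y_a\big). \tag{10}
$$
If $\rho_b\ge c$, this follows from the Cauchy–Schwarz inequality. If $\rho_b<c$, square (9) and use
$$
\|y_b-y_a\|_2^2\le(c-\rho_b)^2+2\big(c\rho_b-y_b^{\mathsf T}y_a\big).
$$

Average (10) with weights $\pi_b$. Jensen's inequality gives
$$
(1-\gamma^2)(c-t)_+^2\le2\gamma^2ct.
$$
The larger root of $(1-\gamma^2)(x-1)^2=2\gamma^2x$ is $\Gamma\ge1$. Hence $c\le\Gamma t$, also when $t=0$.

*Sharpness.* The equation for $\Gamma$ can be rewritten as $\Gamma-1=\gamma\sqrt{1+\Gamma^2}$. Let $\tilde u,\tilde w_1,\dots,\tilde w_n$ be independent standard normals. Take independent $\tilde v_1,\dots,\tilde v_N$ from Lemma A.6, with maximum tending to $\Gamma$. Consider actions with rewards
$$
0,\qquad
\frac{\Gamma\tilde u}{z}+\Big(\Gamma-1-\frac1N+\frac{\tilde w_i}{z}\Big)\quad(i\le n),\qquad
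\frac{\Gamma\tilde u}{z}+\tilde v_j\quad(j\le N).
$$
This instance satisfies Assumption 4.1. The actions in the second group have LCB index $-1/N$, and those in the third have negative means. Thus LCB returns the first action.

As $N\to\infty$, the limiting regret of that action is at least $\Gamma(1+\tilde u/z)$, whose $(1-\delta)$-quantile is $2\Gamma$. By Lemma A.5, $\liminf_N\mathfrak R_\delta(a_{\mathrm{LCB}})\ge2\Gamma$.

The uniform policy on the second group has limiting regret
$$
\max\Big\{1-\Gamma-\frac{\Gamma\tilde u}{z},\ \max_i\frac{\tilde w_i}{z},\ 1\Big\}-\frac1{nz}\sum_i\tilde w_i .
$$
Fix $\eta>0$. This expression is below $T=1+\Gamma\eta+(1+\eta)/\sqrt n$ whenever the $n+2$ standard normals $-\tilde u$, $\tilde w_1,\dots,\tilde w_n$, and $-n^{-1/2}\sum_i\tilde w_i$ are all below $(1+\eta)z$. That condition fails with probability at most $(n+2)\big(1-F((1+\eta)z)\big)$, which is less than $\delta$ once $\delta$ is small enough.

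Lemma A.5 then gives $\mathfrak R_\delta^\star\le T$ for large $N$. Choosing $\eta$ small and $n$ large makes $T$ arbitrarily close to one.

*The case $\beta\ge z$.* Take two actions with rewards $0$ and $\tilde\theta\sim\mathcal N(z,1)$. The first maximizes the LCB index, uniquely so if $\beta>z$, and has regret $2z$. The second is optimal with probability $1-\delta$, so $\mathfrak R_\delta^\star=0$. ∎

### C.2 Proof of Theorem 5.2

All limits are as $k\to\infty$. We have $\mathbb P[\tilde r_1\ge\kappa/3]\to1$ and
$$
\mathbb P\Big[\max_{a\ge2}\tilde r_a>\kappa/3\Big]\le k\,e^{-8\kappa^2/9}=k^{-7/9}.
$$
For large $k$, the first arm is thus optimal with probability at least $1-\delta$, and its regret is zero. LCB selects it whenever $\kappa/2-\beta>-\beta/4$, that is, whenever $\beta<2\kappa/3$. This includes `Greedy`.

Let $\hat\rho=U(\hat\pi,\hat\nu)$ be the value returned by `BRMOB`. We first bound it from above. Let $\pi$ put weight $3/4$ on the first arm and spread the remainder uniformly. Then, for $a\ge2$,
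$$
\mu_1^\pi=\frac\kappa8,\qquad\sigma_1^\pi=\frac14+o(1),\qquad
\mu_a^\pi=-\frac{3\kappa}8,\qquad\sigma_a^\pi=\frac{\sqrt{10}}4+o(1).
$$
Since $\chi_k^2(1-\delta)/k\to1$, for large $k$ we have $\nu_a^0=z_{1-\delta/k}=(1+o(1))\kappa$. Consequently,
$$
\hat\rho\le U(\pi,\nu^0)=\Big(\frac{\sqrt{10}}4-\frac38+o(1)\Big)\kappa\le0.416\,\kappa .
$$

Next, every admissible weight vector has $\xi_a\le1/(k-1)$ for some $a\ge2$. So every coefficient vector in (2), including $\nu^0$, has an entry $\nu_a\ge z_{1-\delta/(k-1)}=(1-o(1))\kappa$ with $a\ge2$. For each such arm, $\mu_a^{\hat\pi}=-\hat\pi_1\kappa/2$ and $\sigma_a^{\hat\pi}\ge\hat\pi_1$. Hence
$$
\hat\rho\ge\hat\pi_1\big(\tfrac12-o(1)\big)\kappa .
$$

The two bounds give $\hat\pi_1\le5/6$ for large $k$. By (1),
$$
\mathfrak R_\delta(\hat\pi)\ge\mu_1^{\hat\pi}=(1-\hat\pi_1)\frac\kappa2\ge\frac{\kappa}{12}.
$$
Both bounds on $\hat\rho$ also hold for a joint minimizer over $(\pi,\xi)$, because uniform weights are feasible and produce $\nu^0$. ∎
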